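# Learning Each Hidden Hypergraph Within a Factor O(r log n) of Its Optimal Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many edge-detecting queries are needed to learn each individual hypergraph, for learners that must be correct on all hypergraphs of dimension at most $r$ on $n$ vertices. Let the target have $m$ edges and fractional independent covering number $c$, and let $\tau=m+c$. Every learner needs $\tau/3$ queries on this target. We give one deterministic learner that uses $O(\tau r\log n)$ queries on every target, and show that the factor $r\log n$ cannot be improved in general. This learner is not computationally efficient, but a second, randomized learner runs in time $2^{O(\log^4(\tau n))}$. Efficiency has a real price in queries: unless $NP\subseteq BPP$, for each fixed $r\ge20$, a polynomial-time learner needs more than $n^{r/4}$ queries on some targets with $\tau\le 2n^2$. Finally, we prove that $k\le\log c\le(k+1)\cdot polylog(mn)$, where $k$ is the order of the largest matching minor that can hide an edge of size at most $r$.

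**Keywords:** query learning, hypergraph, instance optimality, independent covering family, monotone DNF

## 1. Introduction

Let $H=(V,E)$ be a hypergraph whose $n$ vertices are known and whose $m$ edges are hidden. Its *dimension* is the largest size of an edge. An *edge-detecting query* on a set $S\subseteq V$ returns 1 if some edge lies inside $S$, and 0 otherwise. Such a query models an experiment that mixes several substances and observes whether a reaction occurs. It is also a membership query to the monotone DNF formula whose terms are the edges.

Earlier work bounds the worst case over a class. Angluin and Chen (2006) learn $r$-uniform hypergraphs with $O(2^{4r}m\cdot poly(r,\log n))$ queries. They also show that the dependence on $m$ becomes $m^{1+\Delta/2}$ when edge sizes may differ by $\Delta$. Abasi et al. (2014) give nearly matching worst-case bounds for general hypergraphs of dimension $r$. Balkanski et al. (2022) treat hypermatchings and near-uniform hypergraphs of low degree, and ask which families can be learned without a cost exponential in the edge size.

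Two questions about individual targets arise from the work of Angluin and Chen (2006). The first concerns their *independent covering families*, which are collections of independent sets covering every place where another edge could lie. A learner cannot stop until it has queried such a family for the target. Their converse needs a small family for every hypergraph met along the way, and a sub-hypergraph can be much harder to cover than the target. Does the covering number of the target alone determine its cost? The second question concerns their lower bound, in which small edges conceal a large one. Is there any other way for a hypergraph to be hard? We answer the first question up to the best possible factor, and the second up to a polylogarithmic factor in the exponent.

**Definition 1** *A set is* admissible *if it contains no edge and has at most $r$ vertices. A* fractional cover *assigns nonnegative weights to independent sets so that, for each admissible set, the sets containing it have total weight at least 1. The* independent covering number *$c_r(H)$ is the least total weight of a fractional cover. The* cost *of $H$ is $\tau=m+c_r(H)$.*

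Our learners receive $V$ and $r$, and must be correct on every hypergraph of dimension at most $r$. They have no other promise about the target. The best such learner for a given $H$ uses $\Theta(\tau)$ queries on $H$ (Theorem 3 and Remark 4). We show that a single deterministic learner, knowing neither $m$ nor $c_r(H)$, uses $O(\tau r\log n)$ queries on every target (Theorem 6). Thus discovering a hypergraph costs at most $O(r\log n)$ times as much as checking a correct guess. This fails for general concept classes: a singleton is checked with one query, but finding it takes exhaustive search. The general characterization by extended teaching dimension (Hegedüs, 1995) concerns the worst case over a class.

We next consider running time. When $r=n$, the number $c_r(H)$ counts maximal independent sets, and learning is equivalent to monotone dualization (Bioch and Ibaraki, 1995). Fredman and Khachiyan (1996) solve that problem in quasi-polynomial time. For smaller $r$, the covering number can be exponentially smaller than the number of maximal independent sets, so we cannot afford to list them. We nevertheless learn every target in time quasi-polynomial in $\tau$ and $n$ (Theorem 8). A related covering construction of Ezra et al. (2026) finds one minimum-weight edge in polynomial time. It needs to cover only sets that are lighter than the known edges.

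Kobayashi et al. (2026) rule out polynomial-time dualization under the Exponential Time Hypothesis. We prove a barrier of another kind, which concerns the number of queries and appears already for constant $r$. Unless $NP\subseteq BPP$, for fixed $r\ge20$, polynomial-time learners need more than $n^{r/4}$ queries on some targets for which Theorem 6 uses $O(n^2\log n)$. Under a stronger assumption, quasi-polynomial time does not allow polynomial query overhead either (Theorem 13).

For the second question we use the following structure.

**Definition 2** *A* hiding matching *of order $k$ consists of a set $X$ and pairs $P_1,\dots,P_k$, all mutually disjoint, such that every $X\cup P_i$ contains an edge, while $X$ together with any choice of one vertex from each pair is admissible. Let $k_r(H)$ be the largest order of a hiding matching.*

A hiding matching provides $2^k$ places for a further edge, and no independent set contains two of them. This is the device behind the lower bounds of Angluin (1988) and Angluin and Chen (2006). We prove the converse
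$$\log c_r(H)=O\big((k_r(H)+1)\log^{10}(4mn)\big)$$
in Theorem 16. The closest earlier result is due to Yolov (2016), who bounds the number of maximal independent sets by $(md^2)^{O(kd2^d)}$ when the dimension is $d$ and matching minors have order at most $k$. His minors carry no size constraint. The constraint $|X|+k\le r$ in Definition 2 is essential for learning. For example, if all edges have at least $r-\Delta$ vertices, then $k_r(H)\le\Delta+2$, however large the unconstrained minors are.

Section 3 proves the lower bound for each target, and Section 4 gives the deterministic learner. Section 5 gives the quasi-polynomial time learner. Section 6 proves the lower bounds for efficient learners, and Section 7 treats hiding matchings.

## 2. Preliminaries

As usual, no edge contains another. A set is *independent* if it contains no edge, and *dependent* otherwise. We write $X+v$ for $X\cup\{v\}$. A *selection* from a list of disjoint sets consists of one vertex from each. We assume $n\ge2$ and $1\le r\le n$. Logarithms have base 2 unless written $\ln$, and $L=\log(4mn)$. Definitions 1 and 2 also make sense when some edges have more than $r$ vertices.

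A *learner for dimension $r$* outputs the target with probability at least $2/3$ whenever the target has dimension at most $r$. It *learns $H$ with $q$ queries in time $T$* if, with probability at least $2/3$, it outputs $H$ within these bounds. The targets $E=\emptyset$ and $E=\{\emptyset\}$ are allowed. Queries on $V$ and $\emptyset$ recognize them, so our algorithms assume that $m\ge1$ and that edges are nonempty.

We use the procedure FIND-ONE-EDGE of Angluin and Chen (2006, Lemma 7). Given a dependent set, it returns an edge inside that set, deterministically and in polynomial time, with $O(r\log n)$ queries.

## 3. The Independent Covering Number

The following theorem is a fractional form of the observation of Angluin and Chen (2006) that negative queries must cover the non-edges.

**Theorem 3** *Let $H$ have dimension at most $r$ and cost $\tau$. On target $H$, a learner for dimension $r$ outputs $H$ within $q$ queries with probability at most $1/3+q/\tau$. In particular, learning $H$ takes at least $\tau/3$ queries.*

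**Proof** Write this probability as $1/3+\varepsilon$ and assume $\varepsilon>0$. Let $y(S)$ be the probability that $S$ is among the first $q$ queries. Then $\sum_S y(S)\le q$.

For an admissible $z$, form $H_z$ by adding the edge $z$ and discarding the edges that contain it. Only independent sets of $H$ that contain $z$ distinguish $H_z$ from $H$. If a run outputs $H$ without querying such a set, the same random choices cause an error on $H_z$. Hence these sets have total $y$-weight at least $\varepsilon$. So $y/\varepsilon$, restricted to independent sets, is a fractional cover, and the independent sets have $y$-weight at least $\varepsilon c_r(H)$.

Similarly, deleting an edge $e$ changes the answer only on sets whose sole edge is $e$. These sets have weight at least $\varepsilon$, and different edges give disjoint collections of dependent sets. Therefore $q\ge\varepsilon(c_r(H)+m)$. ■

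**Remark 4** *A learner designed for $H$ can learn it with at most $3\tau$ queries.* It queries the edges of $H$, and $\lceil2c_r(H)\rceil$ sets drawn in proportion to an optimal fractional cover. If all answers agree with $H$, it outputs $H$. Otherwise it queries all sets of size at most $r$. Any other target either makes an edge of $H$ independent, which is always detected, or has an edge admissible in $H$, which is detected with probability at least $1-e^{-2}$.

We will bound covering numbers from below as follows.

**Lemma 5** *Suppose a random set is admissible with probability at least $1/2$, and lies in each fixed independent set with probability at most $\varepsilon$. Then $c_r(H)\ge1/(2\varepsilon)$.*

**Proof** In an optimal fractional cover, the expected weight of the sets containing the random set is at least $1/2$ and at most $\varepsilon c_r(H)$. ■

## 4. An Algorithm For Every Target

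**Theorem 6** *Algorithm 1 is deterministic and learns every hypergraph of dimension at most $r$ with $O(\tau r\log n)$ queries, where $\tau$ is the cost of that hypergraph.*

The algorithm tries to cover the unresolved sets greedily. If they are much harder to cover than the admissible sets of the target, then most of them must contain undiscovered edges. In that case a halving step, in the sense of Littlestone (1988), makes progress.

Let $A$ be the set of edges found so far and $t$ the current guess for $\tau$. We keep two collections up to date.

- $Z$ consists of the sets of size at most $r$ that contain no member of $A$ and lie in no set that has been answered 0.
- $\mathcal C$ consists of the hypergraphs of dimension at most $r$ and cost at most $t$ that include the edges $A$ and agree with all answers.

**Algorithm 1** The deterministic learner

```
1: A ← ∅, t ← 1.
2: while Z ≠ ∅ do
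3:    if some set S, independent in A, contains at least |Z|/(2t) members of Z then
4:       Query S.
5:    else if C ≠ ∅ then
6:       Query a member of Z that is dependent in the most members of C.
7:    else t ← 2t.
8:    If a query was just answered 1, call FIND-ONE-EDGE on it and add the edge to A.
9: Output A.
```

**Proof of Theorem 6** An edge of the target that is not in $A$ always belongs to $Z$, so the output is correct. Every set queried in line 4 or 6 is independent in $A$. Each positive answer therefore yields a new edge, and these answers account for $O(mr\log n)$ queries in all.

Let $N\le(n+1)^r$ be the number of sets of size at most $r$. Fix a value of $t$. A negative answer in line 4 multiplies $|Z|$ by at most $1-1/(2t)$, so there are at most $2t\ln N+1$ such answers.

Suppose that line 6 is reached, and let $G\in\mathcal C$. Every independent set of $G$ is independent in $A$, and so contains fewer than $|Z|/(2t)$ members of $Z$. Since $G$ has a fractional cover of weight at most $t$, fewer than half of the members of $Z$ are independent in $G$. Averaging over $G$, the queried set is dependent in more than half of $\mathcal C$. A negative answer thus halves $\mathcal C$. As $|\mathcal C|\le(N+1)^t$, there are at most $t\log(N+1)+1$ such answers.

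Once $t\ge\tau$, the target belongs to $\mathcal C$ and $t$ stops growing. Summing $O(t\log N)$ over the powers of two below $2\tau$ proves the theorem. ■

The factor $r\log n$ is necessary.

**Proposition 7** *Let $r\ge2$ and $n\ge r^4$. Every learner for dimension $r$ needs $\Omega(r^2\log n)$ queries on some target of cost at most $3r$.*

**Proof** Let $H$ consist of $r$ disjoint edges of size $r$. Remove from $V$ one uniformly random vertex of each edge. An admissible set with $a_i\le r-1$ vertices in the $i$th edge survives with probability
$$\prod_i(1-a_i/r)\ \ge\ \prod_i r^{-a_i/(r-1)}\ \ge\ r^{-r/(r-1)}\ \ge\ \frac1{2r},$$
where the first inequality uses concavity of the logarithm. Thus $\tau\le3r$.

There are at least $\lfloor n/r^2\rfloor^{r^2}=2^{\Omega(r^2\log n)}$ such targets. For fixed random choices, a learner has at most $2^q$ possible outputs within $q$ queries. The bound follows. ■

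## 5. A Quasi-Polynomial Time Algorithm

**Theorem 8** *For every target of dimension at most $r$ and every $\delta\le1/3$, with probability at least $1-\delta$, Algorithm 3 outputs the target using $\tau^{O(L^2)}\log\frac1\delta$ queries and $\tau^{O(L^3)}\log\frac1\delta$ time.*

### 5.1 Overview Of The Algorithm

The main task is to sample independent sets of a *known* hypergraph $H$ so that every admissible set $z$ has a fair chance of being covered. Here $H$ has $m\ge1$ nonempty edges of any sizes.

The sampler holds sets $X\subseteq S$ and tries to maintain $X\subseteq z\subseteq S$. Let $E(S)$ be the set of edges inside $S$. The *residual* of $e\in E(S)$ is $e\setminus X$. For $v\in S\setminus X$, let $f_v$ be the fraction of $E(S)$ that contains $v$. Then $\sum_v f_v$ is the average size of a residual.

If some residual is short, or some vertex is frequent, the sampler guesses whether one vertex belongs to $z$. This division into cases comes from Fredman and Khachiyan (1996). They choose the vertex with the help of a list of independent sets. We have no such list, and use a game in the style of the mistake trees of Littlestone (1988). If the residuals are long on average, a suitably biased deletion destroys enough edges to pay for its risk of losing $z$. We will see that in the one remaining case the covering number must be large.

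### 5.2 The Algorithm

Put $w=\lceil32\ln(4m)\rceil$.

**Definition 9** *The* depth *$D(X)$ is $-1$ if $X$ is not admissible. Otherwise it is the maximum of 0 and the numbers*
$$1+\min_{v\in B}D\big((X\cup(e\setminus B))+v\big),$$
*where $e$ ranges over the edges, and $B$ over the subsets of $e\setminus X$ with $1\le|B|\le w$.*

The recursion ends because its argument grows. It has two properties that we need.

First, $X\subseteq X'$ implies $D(X)\ge D(X')$. Indeed, every pair $(e,B)$ available at $X'$ is available at $X$, so induction on $j$ shows that $D(X')\ge j$ implies $D(X)\ge j$.

Second, if $X$ is admissible and $|e\setminus X|\le w$, then some $v\in e\setminus X$ has $D(X+v)<D(X)$. This follows by taking $B=e\setminus X$.

**Algorithm 2** SAMPLE$(H,r,\gamma)$, for an integer $\gamma\ge2$

```
 1: X ← ∅, S ← V.
 2: while S contains an edge do
 3:    if X is not admissible then output ∅ and stop.
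 4:    if some residual has at most w vertices then
 5:       Take v in that residual with D(X + v) < D(X).
          With probability 1/n add v to X; otherwise remove v from S.
 6:    else if some v in S \ X has f_v > 1/γ then
 7:       With probability 1/n remove v from S; otherwise add v to X.
 8:    else if Σ f_v ≥ 2(r − |X|)/γ then
 9:       Choose v in S \ X with probability proportional to (1 − f_v)^γ,
          and remove it from S.
10:    else output ALARM and stop.
11: Output S.
```

Each iteration shrinks $S\setminus X$, and every set that is output is independent. Define
$$\sigma(H,r,\gamma)=\frac{1}{4\,n^{D(\emptyset)+1}\,m^{\gamma\log n}}.$$
The learner applies the sampler to the hypergraph $A$ of known edges, raising the size bound one step at a time.

**Algorithm 3** The quasi-polynomial time learner

```
1: A ← {FIND-ONE-EDGE(V)}, γ ← 2, j ← 0.
2: for s = 1, ..., r do
3:    repeat
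4:       j ← j + 1. Run SAMPLE(A, s, γ) independently ⌈ln(2j²/δ)/σ(A, s, γ)⌉ times.
5:       if some run outputs ALARM then γ ← 2γ.
6:       else query all the outputs. If one is answered 1,
            call FIND-ONE-EDGE on it and add the edge to A.
7:    until there is neither an alarm nor a new edge
8: Output A.
```

### 5.3 Analysis

**Lemma 10** *For each admissible $z$, with probability at least $\sigma(H,r,\gamma)$, SAMPLE outputs either ALARM or a superset of $z$.*

**Proof** Call these outcomes successes. Let $g(0)=1$ and $g(\mu)=\mu^{-\gamma\log n}/n$ for $\mu\ge1$. We show by induction on $|S\setminus X|$ that, from any state with $X\subseteq z\subseteq S$, the probability of success is at least
$$F(X,S)=(1-1/n)^{|S\setminus X|}\;n^{-D(X)}\;g(|E(S)|).$$
This suffices because $(1-1/n)^n\ge1/4$.

In such a state $X$ is admissible. So if the sampler stops, it succeeds, and $F\le1$. In any other step the first factor of $F$ is multiplied by $(1-1/n)^{-1}$, and neither of the other factors decreases. This settles lines 5 and 7 whenever the choice consistent with $z$ has probability $1-1/n$. Three cases remain.

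*Line 5, with $v\in z$.* The consistent choice has probability $1/n$. It lowers $D(X)$, which multiplies $F$ by at least $n$.

*Line 7, with $v\notin z$.* The consistent choice has probability $1/n$. It multiplies $|E(S)|$ by less than $1-1/\gamma$. This multiplies $g$ by at least $n$, also when no edge remains.

*Line 9.* Here $\gamma f_v\le1$ for all $v\in S\setminus X$, so $(1-f_v)^\gamma\le1-\gamma f_v/2$. The normalizing constant therefore satisfies
$$\Lambda=\sum_{v\in S\setminus X}(1-f_v)^\gamma\ \le\ |S\setminus X|-(r-|X|)\ \le\ |S\setminus z|.$$
Removing $v$ multiplies $g$ by at least $(1-f_v)^{-\gamma}$. By induction, the probability of success is at least
$$\sum_{v\in S\setminus z}\frac{(1-f_v)^\gamma}{\Lambda}\,(1-f_v)^{-\gamma}F(X,S)\ \ge\ F(X,S).\qquad■$$

It remains to bound the depth, and the values of $\gamma$ at which an alarm can occur.

**Lemma 11** *Let $\Psi\ge0$ be a function on vertex sets that does not increase when vertices are added and is at least 1 on admissible sets. Suppose that for every set $X$ and edge $e$ with $1\le|e\setminus X|\le w$, some $v\in e\setminus X$ has $\Psi(X+v)\le(1-\varepsilon)\Psi(X)$. Then $D(\emptyset)\le\varepsilon^{-1}\ln\Psi(\emptyset)$.*

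**Proof** We show by induction on $j\ge0$ that $D(X)\ge j$ implies $\Psi(X)\ge(1-\varepsilon)^{-j}$. The case $j=0$ is a hypothesis. If $(e,B)$ witnesses $D(X)\ge j+1$, apply the last hypothesis to $X\cup(e\setminus B)$ and $e$. This gives a set of depth at least $j$ on which $\Psi$ is at most $(1-\varepsilon)\Psi(X)$. ■

**Lemma 12** *We have $D(\emptyset)\le w\ln c_r(H)$. If SAMPLE can output ALARM, then $\gamma\le8\ln(2c_r(H))$.*

**Proof** Let $\Psi(X)$ be the weight of the sets containing $X$ in an optimal fractional cover. Each of them omits a vertex of $e\setminus X$, so Lemma 11 applies with $\varepsilon=1/w$.

Now take a state $(X,S)$ that raises an alarm. Form $Y\subseteq S\setminus X$ by including each $v$ independently with probability $\gamma f_v/8\le1/8$. The test in line 8 failed, so the expected size of $Y$ is less than $(r-|X|)/4$. Thus $|X\cup Y|>r$ with probability at most $1/4$. All residuals have more than $w$ vertices, so $X\cup Y$ is dependent with probability at most $m8^{-w}\le1/4$. Hence $X\cup Y$ is admissible with probability at least $1/2$.

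If $I\supseteq X$ is independent, then $S\setminus I$ meets every edge of $E(S)$, and so $\sum_{v\in S\setminus I}f_v\ge1$. Therefore $X\cup Y\subseteq I$ with probability at most $e^{-\gamma/8}$. Lemma 5 gives $c_r(H)\ge e^{\gamma/8}/2$. ■

**Proof of Theorem 8** Let $H$ now be the target. Say that batch $j$ *fails* if it ends stage $s$ while an edge of size $s$ is missing from $A$. Such an edge is admissible for $A$ with size bound $s$. By Lemma 10, batch $j$ fails with probability at most $\delta/(2j^2)$. So with probability at least $1-\delta$ no batch fails, and the output is correct. Assume this.

During stage $s$, all edges of size less than $s$ belong to $A$. A set of size at most $s$ that is independent in $A$ is then either independent in $H$ or is itself an undiscovered edge. Give each undiscovered edge weight 1, and add an optimal fractional cover of $H$. This shows that
$$c_s(A)\le c_r(H)+m=\tau.$$
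By Lemma 12, applied to $A$, we always have $D(\emptyset)=O(L\log\tau)$ and $\gamma\le16\ln(2\tau)$. Thus $1/\sigma=\tau^{O(L^2)}$. Each batch finds an edge, doubles $\gamma$, or ends a stage. The query bound follows, since $\tau\ge2$.

To test whether $D(X)\ge j$, expand Definition 9 to $j$ levels. Each node has at most $wm(n+1)^w=2^{O(L^2)}$ children, and only values $j\le D(\emptyset)+1$ are needed. Each depth is therefore computed in time $\tau^{O(L^3)}$, which gives the time bound. ■

## 6. Lower Bounds For Efficient Learners

The guarantees of Theorems 6 and 8 cannot be combined, even when the target happens to be a graph.

**Theorem 13**

1. *Fix $r\ge20$. Unless $NP\subseteq BPP$, no learner for dimension $r$ learns every graph of cost at most $2n^2$ in time polynomial in $n$ with at most $n^{r/4}$ queries.*
2. *Unless $NP\subseteq BPTIME(2^{polylog\,n})$, no learner that takes $r$ as input learns, for every $r\ge2$, every graph of cost at most $2n^2$ in time $2^{polylog\,n}$ with at most $n^{(\log n)^{1/8}}$ queries.*

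We use two known results about the chromatic number $\chi$ of a graph on $\nu$ vertices.

**Theorem 14** *For each fixed $\varepsilon>0$, approximating $\chi$ within $\nu^{1-\varepsilon}$ is NP-hard (Zuckerman, 2007). Approximating it within $\nu/2^{(\log\nu)^{3/4+\varepsilon}}$ is NP-hard under randomized quasi-polynomial time reductions (Khot and Ponnuswami, 2006).*

A coloring covers single vertices, whereas we must cover all independent sets of size at most $r$. We use a randomized graph product, a tool of Berman and Schnitger (1992). We arrange it so that any $r$ vertices refer mostly to different copies of the original graph.

**Lemma 15** *Let $G_0$ have $\nu$ vertices, and let $r\ge20$, $a\ge2$ and $a^r\le\nu$. In randomized time polynomial in $n$, one can construct a graph $G$ on $n$ vertices, where $\nu^{2r^2}\le n\le4\nu^{2r^2}$, with the following properties.*

1. *If $\chi(G_0)\le a$, then $c_r(G)\le n^2$.*
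2. *If $\chi(G_0)>\nu/a$, then $c_r(G)\ge n^{r/3}/2$ with probability $1-o(1)$ as $\nu\to\infty$.*

**Proof** Let $\ell=r^2$ and take a prime $p\in[\nu^\ell,2\nu^\ell]$. A *point* is a pair in $\{1,\dots,\ell\}\times\mathbb F_p$. A *line* is a set $\{(i,x+si):1\le i\le\ell\}$ with $x,s\in\mathbb F_p$. Two distinct lines share at most one point.

The vertices of $G$ are the $n=p^2$ lines. At each of its points, each line receives a *label*, which is a vertex of $G_0$ chosen uniformly and independently. Two lines are adjacent if they share a point at which their labels are adjacent in $G_0$.

Suppose we choose an independent set of $G_0$ at each point. The lines whose labels all lie in the chosen sets form an independent set of $G$. Every independent set of $G$ is contained in one of this form.

*Part 1.* Fix a coloring with at most $a$ colors. At each point, independently, choose a set as follows. With probability $1/2$, take a uniformly random color class. Otherwise choose $j$ uniformly from $\{1,\dots,r\}$ and draw $j$ uniform vertices, replacing the result by $\emptyset$ if it is dependent.

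Let $z$ be admissible in $G$. At a point on exactly one line of $z$, that line's label is chosen with probability at least $1/(2a)$. There are at most $r\ell$ such points. At a point on $j\ge2$ lines of $z$, their labels form an independent set, and all are chosen with probability at least $1/(2r\nu^j)\ge\nu^{-2j}$. These values of $j$ sum to at most $r^2$, because each line of $z$ has at most $r-1$ such points. Since $(2a)^r\le\nu^2$, the set $z$ is covered with probability at least
$$(2a)^{-r\ell}\nu^{-2r^2}\ge\nu^{-4\ell}\ge n^{-2}.$$
Scaling this distribution by $n^2$ gives a fractional cover.

*Part 2.* Remove independent sets of size at least $2a$ from $G_0$ for as long as possible. At most $\nu/(2a)$ sets are removed. The remaining vertex set $U$ therefore needs more than $\nu/(2a)$ colors. Thus $|U|>\nu/(2a)$, and every independent subset of $U$ has fewer than $2a$ vertices.

Call a line *special* if all its labels lie in $U$. Note that $(2a)^\ell\le\nu^{2r}\le p^{1/10}$. By the Chernoff bound, with probability $1-o(1)$ there are at least $p^{19/10}/2$ special lines.

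Fix an independent subset of $U$ at each point. The number of lines with all labels in these subsets is a sum of independent indicators, with mean at most $p^2(2a/\nu)^\ell\le2p^{11/10}$. By the Chernoff bound it exceeds $12p^{11/10}$ with probability at most $2^{-12p^{11/10}}$. There are at most $2^{\nu\ell p}\le2^{p^{11/10}}$ choices of subsets. So with probability $1-o(1)$, every independent set of $G$ contains at most a fraction $24p^{-4/5}\le p^{-2/3}$ of the special lines.

Now draw $r$ special lines uniformly and independently. A line meets at most $\ell p$ lines. Hence with probability at least $1/2$ the drawn lines are pairwise disjoint, and so form an admissible set. They lie in any fixed independent set with probability at most $p^{-2r/3}=n^{-r/3}$. Apply Lemma 5. ■

**Proof of Theorem 13** For part 1 take $a=\nu^{1/r}$. For part 2 take $a=2^{(\log\nu)^{4/5}}$ and $r=\lfloor(\log\nu)^{1/5}\rfloor$. In the latter case $\log n=\Theta((\log\nu)^{7/5})$, so $(\log n)^{1/8}\le r/4$ for large $\nu$.

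Given $G_0$, construct $G$ and simulate the supposed learner on it, stopping at its time and query bounds. Accept if it outputs $G$. If $\chi(G_0)\le a$, then $G$ has cost at most $2n^2$, and we accept with probability at least $2/3$. If $\chi(G_0)>\nu/a$, then by Theorem 3 we accept with probability at most $1/3+2n^{-r/12}+o(1)$.

Repetition separates the two cases. We then report $\nu/a$ on acceptance and $\nu$ on rejection, which approximates $\chi(G_0)$ within $\nu/a$. The running time is polynomial in $\nu$ in part 1 and quasi-polynomial in part 2. Theorem 14 completes the proof. ■

## 7. Hiding Matchings

**Theorem 16** *For every hypergraph $H$ with $m\ge1$ nonempty edges and every $r$,*
$$k_r(H)\le\log c_r(H)\le O\big((k_r(H)+1)L^{10}\big).$$

Together with Theorems 3 and 8, this gives the following classification.

**Corollary 17** *For a family of pairs $(H,r)$, with $H$ of dimension at most $r$, the following are equivalent. In the first two, the learner must be correct on all hypergraphs of dimension at most $r$.*

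1. *Some learner learns every member with $2^{polylog(mn)}$ queries.*
2. *Some learner learns every member in time $2^{polylog(mn)}$.*
3. *Every member has $k_r(H)\le polylog(mn)$.*

Write $k=k_r(H)$. The lower bound in Theorem 16 holds because no independent set contains two of the $2^k$ admissible sets in Definition 2. Some logarithmic factor is needed in the upper bound, since $k\le r$ disjoint cliques on $q\ge2$ vertices each have covering number $q^k$. We do not know whether $c_r(H)\le(mn)^{O(k+1)}$ always holds.

For the upper bound, we prove the two estimates of Lemma 12 again, now in terms of $k$.

### 7.1 Counting Patterns

The potential below is modeled on the count of shattered sets that Alon et al. (2021) use for partial concept classes.

**Definition 18** *A $b$-pattern is a set $M$ of pairs $(e,B)$, where $e$ is an edge and the* block *$B\subseteq e$ has between 1 and $b$ vertices. Let $Y(M)$ be the union of the sets $e\setminus B$. The pattern* fits *$X$ if its blocks are disjoint from each other and from $X\cup Y(M)$, and $X\cup Y(M)\cup T$ is admissible for every selection $T$ from the blocks. Let $\Phi_b(X)$ be the number of $b$-patterns that fit $X$.*

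The function $\Phi_b$ does not increase when vertices are added. It is at least 1 on admissible sets, which the empty pattern fits. A fitting pattern has no block of size 1. So a 2-pattern that fits $\emptyset$ gives a hiding matching, and
$$\Phi_2(\emptyset)\le(mn^2+1)^k.\tag{1}$$

**Lemma 19** *If $e$ is an edge with $1\le|e\setminus X|\le b$, then some $v\in e\setminus X$ has $\Phi_b(X+v)\le(1-\frac1{2b})\Phi_b(X)$.*

**Proof** Let $B=e\setminus X$. Call a pattern *persistent* if it fits $X+v$ for every $v\in B$. The blocks of a persistent pattern $M$ avoid $B$. The set $B'=B\setminus Y(M)$ is nonempty, since $X\cup Y(M)$ is independent.

Let $M'=M\cup\{(e,B')\}$. Then $X\cup Y(M')=X\cup Y(M)$, so the persistence of $M$ shows that $M'$ fits $X$. But $M'$ is not persistent. We can recover $M$ from $M'$ by deleting the only pair whose block meets $B$.

Thus at least half of the patterns that fit $X$ are not persistent. Each of these fails to fit $X+v$ for one of at most $b$ vertices $v$. ■

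### 7.2 From Blocks To Pairs

Let $W=\lceil\log(4m)\rceil$ and
$$K=4w+1+\lceil100\,w^3Wk\log(mn^2+1)\rceil=O((k+1)L^5).$$

**Lemma 20** *Let $X,B_1,\dots,B_t$ be disjoint sets of total size at most $r$, with $1\le|B_i|\le w$. Suppose that every $X\cup B_i$ is dependent, and that $X\cup T$ is independent for at least half of the selections $T$ from the blocks $B_i$. Then $t<K$.*

**Proof** We find a family of independent sets in which every member admits many exchanges of a single vertex. We then show that such a family forces $\Phi_2(\emptyset)$ to be large.

*Step 1: thinning.* Keep each block independently with probability $1/2$. With probability at least $1/2$, at least half are kept. The probability that some edge meets more than $W$ blocks, all of them kept, is less than $1/4$. So there is a set $J_0$ of at least $t/2$ indices such that every edge inside $X\cup\bigcup_{i\in J_0}B_i$ meets at most $W$ blocks.

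*Step 2: weights.* Order each block as $b_1,\dots,b_s$. Its *states* are the sets $\{b_1,\dots,b_j\}+b_l$ with $0\le j<l\le s$. Give each singleton state weight $1/s$, and every other state weight $\eta=1/(2w^3)$. These other states have total weight at most $1/(4w)$.

A *configuration* on $J\subseteq J_0$ is an independent set formed from $X$ and one state of each block indexed by $J$. Its weight is the product of the weights of its states. Let $Z(J)$ be the total weight of the configurations on $J$. The hypothesis gives $Z(J_0)\ge1/2$.

Put $\theta=1-1/(2w)$, and choose $J\subseteq J_0$ to maximize $\theta^{-|J|}Z(J)$. Since $Z(J)\le(1+\frac1{4w})^{|J|}\le\theta^{-|J|}$, we have $\theta^{-2|J|}\ge\theta^{-|J_0|}/2$. As $\theta^{-2w}\ge2$, this gives $2|J|+2w\ge|J_0|$. Hence
$$t\le4|J|+4w.\tag{2}$$
We may assume that $J$ is nonempty.

*Step 3: exchanges.* Fix $i\in J$ and write $Z_i=Z(J\setminus\{i\})$. A configuration $C$ on $J\setminus\{i\}$ is *open* if $C+v$ is independent for every $v\in B_i$. The states of $B_i$ that extend $C$ to a configuration have total weight at most $1+\frac1{4w}$. If $C$ is not open, they have total weight at most $1-\frac3{4w}$. Let $O_i$ be the total weight of the open configurations. By the choice of $J$,
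$$\theta Z_i\le Z(J)\le\Big(1-\frac3{4w}\Big)Z_i+\frac{O_i}{w}.$$
Thus $O_i\ge Z_i/4\ge Z(J)/5$.

For an open $C$, take the least $j$ such that $C\cup\{b_1,\dots,b_j,b_l\}$ is dependent for some $l>j$, and fix such an $l$. This $j$ exists because $X\cup B_i$ is dependent, and $j\ge1$ because $C$ is open. By minimality,
$$C\cup\{b_1,\dots,b_{j-1},b_j\}\quad\text{and}\quad C\cup\{b_1,\dots,b_{j-1},b_l\}$$
are configurations on $J$. They differ by one exchange, and their union is dependent. Join them by a *link* in direction $i$, whose weight is $\eta$ times that of $C$.

Do this for all $i$ and all open $C$. A link weighs no more than either of its ends, and a configuration has at most one link in each direction. The links have total weight at least $dZ(J)$, where $d=\eta|J|/5$.

Repeatedly delete any configuration with fewer than $d$ remaining links. Each deletion removes link weight less than $d$ times the weight of that configuration. So the process cannot delete everything. It leaves a nonempty family $\mathcal F$ in which each member has links within $\mathcal F$ in at least $d$ directions.

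*Step 4: lowering the potential.* We build sets $X=X_0\subseteq X_1\subseteq\cdots$ such that $X_h$ lies in a member of $\mathcal F$ and meets at most $hW$ blocks.

Suppose that $hW<d$ and $X_h\subseteq I\in\mathcal F$. Then $I$ has a link to some $I'\in\mathcal F$ in the direction of a block that $X_h$ avoids. Let $u,v$ be the exchanged vertices. The set $I\cup I'$ contains an edge $e$, and $e$ must contain both $u$ and $v$. Put $X'=X_h\cup(e\setminus\{u,v\})$. Then $X'\subseteq I\cap I'$ and $e\setminus X'=\{u,v\}$.

By Lemma 19 with $b=2$, we can take $X_{h+1}$ to be $X'+u$ or $X'+v$ so that $\Phi_2(X_{h+1})\le\frac34\Phi_2(X_h)$. This set lies in $I$ or in $I'$. By Step 1, it meets at most $(h+1)W$ blocks.

The construction lasts at least $d/W$ steps. Its last set is admissible, because all the sets in the lemma together have at most $r$ vertices. Hence $(4/3)^{d/W}\le\Phi_2(\emptyset)$, and (1) gives $d\le\frac52Wk\log(mn^2+1)$. By (2), $t\le40w^3d+4w<K$. ■

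### 7.3 Analysis

**Lemma 21** $D(\emptyset)=O(KL^4)$.

**Proof** A $w$-pattern $M$ that fits $\emptyset$ satisfies $|Y(M)|+|M|\le r$. If $|M|\ge Kw$, then $Y(M)$ and any $K$ of its blocks have total size at most $r$, contrary to Lemma 20. Thus $\Phi_w(\emptyset)\le(m(n+1)^w+1)^{Kw}$. Lemmas 11 and 19 give $D(\emptyset)\le2w\ln\Phi_w(\emptyset)=O(KL^4)$. ■

**Lemma 22** *If $\gamma\ge4Kw\log n$, then SAMPLE never outputs ALARM.*

**Proof** Suppose that the state $(X,S)$ raises an alarm, and let $\rho=r-|X|$. All residuals have more than $w$ vertices. We construct a set $U\subseteq S\setminus X$ of at most $Kw\log n$ vertices that meets every residual of size at most $\rho/K$.

Start with $U=\emptyset$, and call a residual *live* if it avoids $U$. While some live residual has size at most $\rho/K$, let $s$ be the least size of a live residual and do the following.

Choose $R\subseteq S\setminus X$ so that every live residual has at least $w/8$ vertices in $R$, and every live residual of size at most $2s$ has at most $w$ vertices in $R$. Such a set exists. If each vertex is included independently with probability $w/(4s)$, the Chernoff bounds give failure probability at most $m(e^{-w/32}+e^{-w/6})\le1/2$.

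Among the live residuals of size at most $\min(2s,\rho/K)$, take a maximal family whose intersections with $R$ are pairwise disjoint. We claim that it has fewer than $K$ members.

Otherwise take $K$ members, and let $Y$ be their union with $X$, so that $|Y|\le r$. Use their intersections with $R$ as blocks, and let $X'=Y\setminus R$. Each block is dependent together with $X'$, and has between 2 and $w$ vertices. Every edge inside $Y$ has a live residual, and so has at least $w/8$ vertices in the blocks. For a uniformly random selection $T$, the set $X'\cup T$ is therefore dependent with probability at most $m2^{-w/8}\le1/2$. This contradicts Lemma 20 and proves the claim.

Add the intersections of the family with $R$ to $U$. This adds fewer than $Kw$ vertices. By maximality, no residual of size at most $\min(2s,\rho/K)$ remains live. So $s$ at least doubles before any further pass, and there are at most $\log n$ passes. This completes the construction.

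Every $f_v$ is at most $1/\gamma$, so $U$ meets at most a quarter of the edges of $E(S)$. The other edges have residuals larger than $\rho/K$. Hence $\sum_v f_v\ge3\rho/(4K)\ge2\rho/\gamma$. The test in line 8 of SAMPLE then succeeds, a contradiction. ■

**Proof of Theorem 16** Take $\gamma=\lceil4Kw\log n\rceil$. By Lemmas 10 and 22, SAMPLE outputs an independent set that contains any given admissible set with probability at least $\sigma=\sigma(H,r,\gamma)$. Dividing its distribution by $\sigma$ gives a fractional cover. By Lemma 21,
$$\log c_r(H)\le2+(D(\emptyset)+1)\log n+\gamma\log n\log m=O(KL^5)=O((k+1)L^{10}).\qquad■$$
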